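\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbf{L}}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\title{{\sc Stochastic Subspace Descent with a Long Memory:\\ a Ky Fan Law for the Cost of Stationarity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
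Guided stochastic subspace methods combine cheap directional derivatives with an expensive {\it guidance vector} that is correlated with the gradient. In this paper, we determine what this combination is worth in non-convex optimisation. Suppose that the curvature of the objective is bounded by a fixed $n\times n$ matrix, and let $\Lambda_r$ be the sum of its $r$ largest eigenvalues. Let a directional derivative cost $1$, and let a guidance vector of alignment $\gamma$ cost $\nu$. We show that the optimal oracle cost of finding an $\epsilon$-stationary point from an initial gap $\Delta$ is, up to universal constants,
\[
\min\{\Lambda_n,\ \Lambda_\nu/\gamma\}\cdot\Delta/\epsilon^2 ,
\]
provided that $\epsilon$ is below an explicit threshold and that a polylogarithmic number of leading eigenvalues carry at most half of $\Lambda_\nu$. The second term is attained by remembering $\nu$ directions and drawing the random subspace from their span. The lower bound holds for all randomised algorithms, even those that see exact function values and know the matrix. For suitable spiked spectra, our method is cheaper than every method using only gradients, or only directional derivatives, by a factor of $\nu$ up to logarithms. Under conditions of the same kind, we also obtain the optimal cost with stochastic derivatives of bounded variance.
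\end{abstract}

\tableofcontents

\section{Introduction}
We consider the unconstrained problem
\begin{equation}
\min_{x\in\RR^n}f(x),
\end{equation}
where $f$ is smooth, possibly non-convex, and satisfies $f(0)-\inf f\le\Delta$. The goal is a point with $\norm{\nabla f(x)}\le\epsilon$. When memory or communication is scarce, a gradient can be much more expensive than a directional derivative. Stochastic Subspace Descent (SSD) \cite{kozak} therefore differentiates only along a few random directions.

Ghosh, Ng, Poirion and Takeda \cite{gnpt} proposed a middle course, which they call persistence of memory. They add to the random subspace a {\it guidance vector}, whose squared cosine with the gradient is about $\gamma$ when it is computed, and reuse it until it goes stale. We ask how much can be saved by combining the two kinds of information in the best possible way.

\subsection{Motivation}
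Let a directional derivative cost $1$, and let a {\it refresh} of the guidance vector cost $\nu$. Suppose that the curvature of $f$ is bounded by a fixed matrix $\LL$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Two guarantees are standard. Descending along a fresh guidance vector at every step costs $O(\nu\lambda_1\Delta/(\gamma\epsilon^2))$. Ignoring guidance and running SSD costs $O(\tr(\LL)\Delta/\epsilon^2)$.

The purpose of remembering a guidance vector is to do better than both. However, the cost bound of \cite[Theorem 2]{gnpt} is no smaller than the first guarantee. With steps of size about $1/\lambda_1$, the analysis lets a vector survive for only logarithmically many iterations. The obstacle is the directions of high curvature, along which the gradient changes quickly.

Our starting point is that a fixed matrix has only a limited supply of such directions. A guidance vector that went stale quickly has told us about one of them, so it is worth keeping even after it has lost its alignment.

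\subsection{Long Memory}
\subsubsection{Structural Overview of Our Method}
We keep a window of $m$ orthonormal directions. Each new guidance vector is orthogonalised against the previous directions and is then used for $m$ steps. Between refreshes we run SSD {\it inside the span of the memory}. The total curvature of any $m$ orthonormal vectors is at most the Ky Fan norm
\[
\Lambda_m=\lambda_1+\dots+\lambda_m .
\]
Thus a typical new direction has curvature $O(\Lambda_m/m)$, and this quantity replaces $\lambda_1$ in the number of refreshes. No eigenvector is ever computed.

\subsubsection{Computational Cost}
With $m=\nu$, the cost is $O(\Lambda_\nu\Delta/(\gamma\epsilon^2)+\nu^2)$. Our main result, Theorem \ref{thm:main}, is that the better of this method and plain SSD is optimal among all randomised algorithms. The optimal oracle cost is
\begin{equation}\label{eq:law}
\Theta\left(\min\left\{\Lambda_n,\ \frac{\Lambda_\nu}{\gamma}\right\}\frac{\Delta}{\epsilon^2}\right),
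\end{equation}
with universal constants and no logarithmic factors. We need two conditions: $\epsilon$ is below an explicit threshold, and the first $k_0$ eigenvalues carry at most half of $\Lambda_\nu$, where $k_0$ is of order $\log^2(\Lambda_n\Delta/(\gamma\epsilon^2))$. The spectrum is otherwise arbitrary.

\subsubsection{Interpolation Between the Operator Norm and the Trace}
For $\gamma=1$, the constant in \eqref{eq:law} is $\Lambda_\nu$. As the price $\nu$ runs from $1$ to $n$, this quantity runs from the operator norm, which governs gradient descent, to the trace, which governs SSD. In between, it can be far below both $\nu\lambda_1$ and $\tr(\LL)$. Corollary \ref{cor:spike} gives spectra for which every method confined to one kind of information pays nearly $\nu$ times more than ours.

\subsection{Related Works}
\paragraph{Random Subspaces and the Trace.} It is known that random direction methods depend on the trace of the curvature rather than on the dimension \cite{yue,malladi}. Accelerated subspace methods are studied in \cite{omiya}. The upper bound $\Lambda_n$ in \eqref{eq:law} is not new.

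\paragraph{Guided Search and Limited Memory.} Convergence with directional hints is analysed in \cite{cheng,rqm,gnpt}. Sampling search directions from the span of recent gradient estimates is an idea of Guided Evolutionary Strategies \cite{ges}; see also \cite{asebo}. The limited memory conjugate gradient method \cite{hz} also iterates in a remembered subspace. Our algorithm belongs to this family. The contribution is a version whose cost is governed by $\Lambda_\nu$, and the proof that this is optimal.

\paragraph{Lower Bounds.} The $\epsilon^{-2}$ and $\epsilon^{-4}$ lower bounds for exact and stochastic gradients are due to \cite{carmon,arjevani}. From them we take the principle of a chain of hidden directions that must be discovered in order. Their dimension is polynomial in $1/\epsilon$, which is too large for our eigenspaces. Low-dimensional bounds appear in \cite{bm} and, for gradient and Hessian queries in logarithmic dimension, in \cite{wu}. For exact function values, \cite{dorn} treats convex problems. The closest lower bounds are those of \cite{peng}, for non-convex problems under a budget on the curvature trace. Here the entire spectrum is prescribed, and the algorithm may also buy guidance. We know of no earlier matching bounds in this setting.

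\subsection{Structure and Notation of the Paper}
Norms are Euclidean or operator norms. The letters $c$ and $C$ denote positive universal constants that may change from line to line; $C_0,C_1,C_2\ge1$ are fixed universal constants. We set $\Lambda_r=\Lambda_n$ for $r>n$. Section \ref{sec:results} states the algorithm and the main results, and Section \ref{sec:app} specialises them. Section \ref{sec:ideas} explains the arguments, and the appendices contain the complete proofs.

\section{Main Results}\label{sec:results}
\subsection{Preliminaries}
Fix a non-zero matrix $\LL\succeq0$, numbers $\Delta,\epsilon>0$, an alignment $\gamma\in(0,1]$ and a price $\nu\in\{1,\dots,n\}$.

\begin{defn}[$\LL$-Smoothness]
A differentiable function $f$ is $\LL$-smooth if, for all $x,z\in\RR^n$,
\begin{equation}\label{eq:smooth}
\abs{f(x+z)-f(x)-\inner{\nabla f(x),z}}\le\tfrac12z^\top\LL z .
\end{equation}
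\end{defn}

\begin{defn}[Oracles]
An {\it instance} is an $\LL$-smooth $f$ with $f(0)-\inf f\le\Delta$, together with two oracles.
\begin{itemize}
\item A {\it probe} at $(x,p)$ returns $f(x)$ and $\inner{\nabla f(x),p}$ exactly. It costs $1$.
\item A {\it refresh} at $x$ returns a unit vector $v$. With probability at least $1/2$ given the past, it satisfies
\begin{equation}\label{eq:align}
\inner{v,\nabla f(x)}^2\ge\gamma\norm{\nabla f(x)}^2 .
\end{equation}
It costs $\nu$.
\end{itemize}
A randomised algorithm {\it succeeds} if, on every instance, its output satisfies $\norm{\nabla f(\hat x)}\le\epsilon$ with probability at least $1/2$. We write $\mathcal C$ for the least worst-case cost of a successful algorithm.
\end{defn}

The alignment condition in \cite{gnpt} is stated in expectation, while ours is stated in probability. When \eqref{eq:align} always holds with $\gamma=1$, a refresh and a probe together give the exact gradient.

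\subsection{Algorithm}
\begin{algorithm}[h]
\caption{SSD with a Long Memory}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $\alpha,m,K$ \Comment{step size, memory $m\le n$, number of refreshes}
\State \textbf{Initialise:} $x\gets0$
\For{$k=1,\dots,K$}
\State $\Pi_k\gets$ orthogonal projector onto $V_k=\operatorname{span}\{e_j:\max(0,k-m)<j<k\}$
\State Draw $T$ with $\PP[T=t]=\frac1{m+1}\big(\frac m{m+1}\big)^t$ for $t=0,1,\dots$
\For{$T$ steps} \Comment{random steps inside the memory}
\State Draw $p\sim N(0,\Pi_k)$ and set $x\gets x-\alpha\inner{\nabla f(x),p}\,p$
\EndFor
\State $x_k\gets x$, and obtain $v_k$ from a refresh at $x_k$
\State Choose a unit vector $e_k\perp V_k$ with $v_k\in V_k+\RR e_k$
\For{$m$ steps} \Comment{guided steps}
\State $x\gets x-\alpha\inner{\nabla f(x),e_k}\,e_k$
\EndFor
\EndFor
\State \textbf{Output:} $\hat x$ drawn uniformly from $x_1,\dots,x_K$
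\end{algorithmic}
\end{algorithm}

\subsubsection{Discussion on Algorithm}
Each step of Algorithm \ref{alg} uses one directional derivative, and function values are never used. There are two essential changes from \cite{gnpt}. The random directions come from the memory instead of the whole space, and the guidance vector is orthogonalised against the memory. The method stores $O(m)$ vectors and performs $O(nm)$ arithmetic operations per step. This arithmetic is not included in $\mathcal C$.

\subsection{Guarantees for Iteration and Computational Complexities}
Let $C_0$ be a sufficiently large universal constant, and put
\begin{equation}\label{eq:k0}
M=2+\frac{\Lambda_n\Delta}{\gamma\epsilon^2},\qquad k_0=\lceil C_0\log^2M\rceil .
\end{equation}

\begin{thm}[Ky Fan Law]\label{thm:main}
Let $s$ be the rank of $\LL$, and suppose that
\begin{equation}\label{eq:cond}
\Lambda_{k_0}\le\frac{\Lambda_\nu}2,\qquad 4C_0\,\epsilon^2\le\Delta\min\left\{\frac{\Lambda_\nu}{\nu^2},\frac{\Lambda_n}{s}\right\}.
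\end{equation}
Then
\[
c\min\left\{\Lambda_n,\frac{\Lambda_\nu}\gamma\right\}\frac\Delta{\epsilon^2}\ \le\ \mathcal C\ \le\ C\min\left\{\Lambda_n,\frac{\Lambda_\nu}\gamma\right\}\frac\Delta{\epsilon^2}.
\]
The upper bound is attained by SSD or by Algorithm \ref{alg} with $m=\nu$, and uses no information about $\LL$ other than $\Lambda_n$ and $\Lambda_\nu$. The lower bound holds even if $\LL$ is known.
\end{thm}

This follows from two results that count refreshes and probes separately. Neither requires \eqref{eq:cond}.

\begin{thm}[Iteration Complexity]\label{thm:upper}
Let $\Lambda\ge\Lambda_m$ and $\alpha=1/(10\Lambda)$, and let $K$ be a multiple of $m$. Then Algorithm \ref{alg} makes $K$ refreshes and, in expectation, $2mK$ probes, and
\[
\PP\left[\norm{\nabla f(\hat x)}>\epsilon\right]\le\frac15+\frac{200\,\Lambda\Delta}{\gamma\epsilon^2mK}.
\]
\end{thm}

For the converse, let $\Lambda_r^\ast$ be the sum of those $\lambda_i$ with $k_0<i\le r$ and $\lambda_i\ge C_0\epsilon^2/\Delta$.

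\begin{thm}[Lower Bound]\label{thm:lower}
Suppose that a successful algorithm makes at most $K$ refreshes and at most $Q$ probes. Then, for every $r\in\{1,\dots,n\}$,
\[
Q\ge c\,\frac{\Lambda_n^\ast\Delta}{\epsilon^2}\qquad\text{or}\qquad Q+rK\ge c\,\frac{\Lambda_r^\ast\Delta}{\gamma\epsilon^2}.
\]
This remains true if success is required only when $f$ is $C^\infty$ and the refresh oracle is a deterministic map that always satisfies \eqref{eq:align}.
\end{thm}

\begin{rem}
Taking $K=0$ and $r=n$ shows that the trace bound of plain SSD is optimal, among methods that only probe, for every spectrum with $\Lambda_n^\ast=\Omega(\Lambda_n)$.
\end{rem}

\begin{rem}
The first condition in \eqref{eq:cond} forces $\nu\ge2k_0$. It allows $\epsilon\sqrt{\gamma/(\Lambda_n\Delta)}$ to be as small as $e^{-c\sqrt k}$ whenever $\Lambda_k\le\Lambda_\nu/2$, but it does not allow $\epsilon\to0$ with the spectrum fixed. Some condition on the leading eigenvalues is necessary, since in one dimension logarithmically many probes suffice \cite{cbs}. We do not claim that the size of $k_0$, or the memory $m=\nu$, is the smallest possible.
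\end{rem}

\section{Applications to Machine Learning}\label{sec:app}
A fixed curvature matrix arises naturally in linear models. If $f$ is the average of $\phi_i(\inner{a_i,x})$ with $\abs{\phi_i''}\le1$, then \eqref{eq:smooth} holds with $\LL$ equal to the average of $a_ia_i^\top$. The losses need not be convex.

\subsection{Spiked Spectra}
When a few eigenvalues stand above a large bulk, both oracles are needed.

\begin{cor}\label{cor:spike}
Let $\gamma=1$. Suppose that $k$ eigenvalues equal $L$ and the others equal $kL/\nu$, where $2k_0\le k\le\nu$, $n\ge\nu^2/k$ and $C_0\epsilon^2\le kL\Delta/\nu^2$. Then $\mathcal C=O(kL\Delta/\epsilon^2)$. In contrast, every successful method that uses only probes, or only exact values and gradients at price $\nu$, costs $\Omega(\nu L\Delta/\epsilon^2)$.
\end{cor}
\begin{proof}
We have $\Lambda_\nu\le2kL$, so the upper bound follows from \eqref{eq:uppercost} below. Also $\Lambda_k^\ast\ge kL/2$ and $\Lambda_n^\ast\ge\nu L/2$. For probes, apply Theorem \ref{thm:lower} with $K=0$ and $r=n$. For gradients, apply it with $Q=K$ and $r=k$, which gives $K=\Omega(L\Delta/\epsilon^2)$.
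\end{proof}
If $n$ and $L\Delta/\epsilon^2$ are polynomial in $\nu$, we may take $k=O(\log^2\nu)$. The saving is then $\Omega(\nu/\log^2\nu)$.

\subsection{Power-Law Spectra}
Let $\lambda_i=Li^{-a}$ with a fixed $a\in(0,1)$. Under \eqref{eq:cond}, the optimal cost is of order $\min\{n^{1-a},\nu^{1-a}/\gamma\}L\Delta/\epsilon^2$, which is sublinear in the price of a refresh. If refreshes are the only concern, take $m=\lceil(L\Delta/(\gamma\epsilon^2))^{1/(1+a)}\rceil$, assuming this is at most $n$. Theorem \ref{thm:upper} then needs $O(m)$ refreshes. Their number grows as $\epsilon^{-2/(1+a)}$ instead of $\epsilon^{-2}$, and the interval between them grows polynomially in $1/\epsilon$.

\subsection{Sparse Functions}
The functions of intrinsic dimension $s$ considered in \cite{gnpt} have $s$ eigenvalues equal to $L$ and the rest equal to zero. Under \eqref{eq:cond}, the optimal cost is of order $\min\{s,\nu/\gamma\}L\Delta/\epsilon^2$. Here one of the two standard methods is already optimal. The benefit of memory comes from the spread of the non-zero eigenvalues.

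\subsection{Minibatch Gradients}
Let $f=\EE f_\xi$, with $\EE\nabla f_\xi=\nabla f$ and $\EE\norm{\nabla f_\xi(x)-\nabla f(x)}^2\le\sigma^2$ for all $x$. Only the mean $f$ is assumed to be $\LL$-smooth, with gap at most $\Delta$. An algorithm draws independent samples and may reuse them. A probe of one sample costs $1$, and a gradient of one sample costs $\nu$.

\begin{thm}[Minibatch Computational Complexity]\label{thm:noise}
Define $k_0$ by \eqref{eq:k0}, but with $M=2+\Lambda_n\Delta(\epsilon^2+\sigma^2)/\epsilon^4$. Suppose that $\Lambda_{k_0}\le\Lambda_\nu/2$ and $4C_0\epsilon^2\le\Delta\Lambda_\nu/\nu^2$. Then the least worst-case cost of a successful algorithm is
\[
\Theta\left(\frac{\Lambda_\nu\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\right).
\]
\end{thm}
The standard guarantee for stochastic gradient descent has $\nu\lambda_1$ in place of $\Lambda_\nu$. The lower bound concerns an unlimited population of samples, not a finite sum of prescribed size.

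\section{Proof Ideas}\label{sec:ideas}
\subsection{General Algorithm}
If $v_k$ is aligned with a large gradient, then the gradient has a large component either in $V_k$ or along $e_k$. The random steps keep the first component small on average. Nine out of ten directions $e_k$ have curvature at most $10\Lambda/m$. Along such a direction the slope persists through the $m$ guided steps, and a large slope gives a large decrease.

\subsection{Lower Bound for Probes}
For a function of the top $r$ eigendirections, a gradient is worth at most $r$ probes. The main task is therefore to show that probes alone must pay the trace. We place a chain of hidden {\it keys} in each dyadic block of eigenvectors. Each key has to be learnt from linear measurements of a nearby {\it hint}. Two difficulties arise.

First, a chain may be far longer than the dimension of its block. We arrange the keys at the leaves of a binary tree and reuse one variable for all of them. A few further variables, one per level, select the current leaf.

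Second, one probe touches all blocks at once and returns exact real numbers. Treating the blocks separately would give only $\max_kk\lambda_k$, which can be smaller than the trace by a logarithmic factor. We instead divide the dimension of the measured subspace among the hints. The hints contain Gaussian noise that is never disclosed, so disclosing one key does not allow its measurements to be used again for another.

\subsection{Weak Guidance}
We add two independent hard functions. The first has a gradient of size at least of order $\sqrt\gamma\,\epsilon$, so its chains can be about $1/\gamma$ times longer. Until it has been solved, the refresh oracle can satisfy \eqref{eq:align} without revealing any hint of the second.

\appendix

\section{Mathematical Tools Needed}
We use three standard facts.
\begin{itemize}
\item If $\Pi$ is an orthogonal projector of rank at most $m$, then $\tr(\Pi\LL)\le\Lambda_m$ \cite{fan}.
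\item If $u$ is uniform on the unit sphere of $\RR^q$ and $y$ is a unit vector, then $\PP[\inner{u,y}\ge1/2]\le e^{-q/8}$ \cite[Lemma 2.2]{ball}.
\item If $G\sim N(0,I_k)$, then $\norm G/\sqrt k\in[0.9,1.1]$ with probability at least $1-2e^{-ck}$ \cite[Theorem 3.1.1]{vershynin}.
\end{itemize}
The next lemma is an instance of the method of mixtures; see, e.g., \cite{aps}.

\begin{lem}[Adaptive Gaussian Measurements]\label{lem:gauss}
Let $G$ be a standard Gaussian vector and $P$ a fixed orthogonal projector. Let $a_1,\dots,a_T$ be mutually orthogonal vectors of norm $0$ or $1$, where $a_t$ is a function of $(\inner{a_i,G})_{i<t}$. With $\Pi=\sum_ta_ta_t^\top$,
\[
\EE\exp\left(\tfrac14\norm{P\Pi G}^2-\tfrac12\tr(P\Pi)\right)\le1 .
\]
\end{lem}
\begin{proof}
Given the earlier measurements, $\inner{a_t,G}$ has law $N(0,\norm{a_t}^2)$. Hence, for every fixed $\theta$,
\[
\EE\exp\left(\inner{\theta,\Pi G}-\tfrac12\theta^\top\Pi\theta\right)=1 .
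\]
Average over $\theta\sim N(0,P)$. With $z=P\Pi G$ and $A=P\Pi P$, this gives
\[
\EE\left[\det(I+A)^{-1/2}\exp\left(\tfrac12z^\top(I+A)^{-1}z\right)\right]=1 .
\]
Now use $0\preceq A\preceq I$ and $\det(I+A)\le e^{\tr A}$.
\end{proof}

\section{Proof for Iteration Complexity (Theorem \ref{thm:upper})}\label{app:upper}
We prove a slightly stronger statement, which is needed for Theorem \ref{thm:noise}. Each step may use $\nabla f(x)+\zeta$ in place of $\nabla f(x)$. Given the past, $\zeta$ is centred, is independent of $p$, and satisfies $\EE\norm\zeta^2\le\varsigma^2$; its law does not depend on $T$. The alignment condition is required only where $\norm{\nabla f}>\epsilon$. We show that
\begin{equation}\label{eq:noisy}
\PP\left[\norm{\nabla f(\hat x)}>\epsilon\right]\le\frac15+\frac{200\,\Lambda\Delta}{\gamma\epsilon^2mK}+\frac{30\,\varsigma^2}{\gamma\epsilon^2}.
\end{equation}
Theorem \ref{thm:upper} is the case $\varsigma=0$, and the count of probes follows from $\EE T=m$. Write $g_k=\nabla f(x_k)$.

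\paragraph{Step 1: The Random Steps.}
For $p\sim N(0,\Pi_k)$ and a fixed vector $a$,
\[
\EE\left[\inner{a,p}^2p^\top\LL p\right]=\norm{\Pi_ka}^2\tr(\Pi_k\LL)+2a^\top\Pi_k\LL\Pi_ka\le3\Lambda\norm{\Pi_ka}^2 .
\]
By \eqref{eq:smooth} and $3\Lambda\alpha\le1$, a random step from $x$ to $x^+$ therefore satisfies, conditionally on the past,
\begin{equation}\label{eq:ssd}
\EE f(x^+)\le f(x)-\frac\alpha2\norm{\Pi_k\nabla f(x)}^2+\frac\alpha2\varsigma^2 .
\end{equation}
We use the geometric law of $T$ as in \cite{lj}. The step from the $t$-th inner iterate is taken with probability $\PP[T>t]=m\,\PP[T=t]$, and that iterate is $x_k$ when $T=t$. So the expected decrease over the random steps of cycle $k$ is at least
\[
\frac{\alpha m}2\left(\EE\norm{\Pi_kg_k}^2-\varsigma^2\right).
\]

\paragraph{Step 2: The Guided Steps.}
Let $\kappa_k=e_k^\top\LL e_k\le\Lambda$. Let $a_0,\dots,a_{m-1}$ be the true slopes along $e_k$ before the guided steps of cycle $k$, so that $a_0=\inner{g_k,e_k}$. Let $\zeta_0,\dots,\zeta_{m-1}$ be the errors in these steps, and put
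\[
A_k=\frac1m\sum_ia_i^2,\qquad Z_k=\frac1m\sum_i\norm{\zeta_i}^2 .
\]
By \eqref{eq:smooth}, the expected decrease over these steps is at least $\frac{\alpha m}2(\EE A_k-\varsigma^2)$. The total expected decrease is at most $\Delta$, so
\begin{equation}\label{eq:budget}
\sum_{k=1}^K\EE\left[\norm{\Pi_kg_k}^2+A_k\right]\le\frac{20\Lambda\Delta}m+2K\varsigma^2 .
\end{equation}

\paragraph{Step 3: Most New Directions are Soft.}
Call cycle $k$ {\it soft} if $\kappa_k\le10\Lambda/m$. Any $m$ consecutive vectors $e_k$ are orthonormal, so their curvatures sum to at most $\Lambda$. Thus at most $K/10$ cycles are not soft.

By \eqref{eq:smooth}, the slope of $f$ on a line with direction $e_k$ is $\kappa_k$-Lipschitz. In a soft cycle $\alpha\kappa_k\le1/m$, so for every $i$,
\[
\abs{a_0}\le\abs{a_i}+\frac1m\sum_j\left(\abs{a_j}+\norm{\zeta_j}\right).
\]
Averaging over $i$ gives $\abs{a_0}\le2\sqrt{A_k}+\sqrt{Z_k}$, and hence $a_0^2\le5(A_k+Z_k)$. Since $v_k$ is a unit vector in $V_k+\RR e_k$, we have $\inner{v_k,g_k}^2\le\norm{\Pi_kg_k}^2+a_0^2$. Together with \eqref{eq:budget}, this yields
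\[
\EE\sum_{k\text{ soft}}\inner{v_k,g_k}^2\le\frac{100\Lambda\Delta}m+15K\varsigma^2 .
\]

\paragraph{Step 4: Combining Everything.}
If $\norm{g_k}>\epsilon$, then $\inner{v_k,g_k}^2\ge\gamma\epsilon^2$ with conditional probability at least $1/2$. Therefore
\[
\frac12\sum_{k=1}^K\PP[\norm{g_k}>\epsilon]\le\frac K{10}+\frac1{\gamma\epsilon^2}\left(\frac{100\Lambda\Delta}m+15K\varsigma^2\right).
\]
Multiplying by $2/K$ proves \eqref{eq:noisy}. \qed

\section{Proof for the Lower Bound (Theorem \ref{thm:lower})}
\subsection{A Long Chain in Few Dimensions}
Write $[y]=\sqrt{1+\norm y^2}$ and $\bar y=y/[y]$. The gradient of $[y]$ is $\bar y$, and its Hessian has norm at most $1/[y]$. For $\mu\ge1$, $t\ge0$ and a unit vector $u$, minimising over $t$ gives
\begin{equation}\label{eq:ray}
\norm{\mu\bar y-tu}^2\ge1-[y]^{-2}-\max\{\inner{u,\bar y},0\}^2 .
\end{equation}
Fix a non-decreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $w_j=2^{3j/4}$ and
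\[
\beta(t)=\int_{-\infty}^t\psi(z+7)\psi(2-z)\,dz,\qquad\rho_j(t)=\int_{-\infty}^t\psi(z)\psi(4w_j+1-z)\,dz .
\]
Then $0\le\beta\le9$ and $\beta'=1$ on $[-6,1]$. Likewise $0\le\rho_j\le5w_j$, $\rho_j'=1$ on $[1,4w_j]$, and $\rho_j=0$ on $(-\infty,0]$.

Take a complete binary tree with $N=2^J$ leaves. The leaves are at level $0$ and the root is at level $J$. Number the nodes $1,\dots,2N-1$ in the order left subtree, node, right subtree. If $\omega$ is a leaf, then $\omega+1$ is an ancestor whose left subtree contains $\omega$, and $\omega-1$ is an ancestor whose right subtree contains $\omega$, whenever these nodes exist.

The variables are $y_0\in\RR^k$ and $y_1,\dots,y_J\in\RR^q$. A node $\omega$ at level $j$ has a {\it key} $u_\omega$ in the space of $y_j$, and a {\it score}
\[
c_\omega=\inner{u_\omega,y_j}-\tfrac12[y_j].
\]
A leaf also has a {\it hint} $h_\omega\in\RR^k$. The data are {\it regular} if all internal keys are unit vectors, and all leaves satisfy $0.9\le\norm{u_\omega}\le1.1$ and $\norm{h_\omega-u_\omega}\le0.1$.

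Let $D_0=150$ and $D_j=2D_{j-1}+20w_j$, so that $D_j\le C2^j$. An internal node at level $j$ has a left gate, a right gate and a reward:
\[
g_\omega^-=1-\psi\Big(\frac{c_\omega}{w_j}-1\Big),\qquad g_\omega^+=\psi\Big(\frac{c_\omega}{w_j}-3\Big),\qquad B_\omega=D_{j-1}(1-g_\omega^-)+4\rho_j(c_\omega).
\]
The reward of a leaf is
\[
B_\omega=2\psi(21-[y_0])\big(30+\inner{h_\omega,y_0}\big)+4\psi(c_\omega)\beta(c_{\omega+1}),
\]
where the second term is omitted for the last leaf. Let $\Gamma_\omega$ be the product of the gates passed on the way from the root to $\omega$. Define
\[
H=\sum_{j=0}^J[y_j]-\sum_\omega\Gamma_\omega B_\omega ,
\]
and let $\tilde H$ be the same expression with the leaf rewards deleted.

\begin{lem}[Geometry of the Chain]\label{lem:geom}
There is a universal constant $C_1$ such that, for regular data:
\begin{enumerate}
\item[(a)] $H(0)-\inf H\le C_1N$;
\item[(b)] $\norm{\nabla^2H}\le C_1$ and $\norm{\nabla H-\nabla\tilde H}\le C_1$ everywhere;
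\item[(c)] $\norm{\nabla H}\ge1/2$ wherever the last leaf has score less than $1$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Put $W_\omega=B_\omega$ at a leaf, so that $0\le W_\omega\le D_0$. At an internal node with children $\omega^-$ and $\omega^+$, put
\[
W_\omega=B_\omega+g_\omega^-W_{\omega^-}+g_\omega^+W_{\omega^+}.
\]
By induction, $0\le W_\omega\le D_j$ at level $j$. At the root, $W$ equals $\sum_\omega\Gamma_\omega B_\omega$. Since $[y]$ is least at $0$, the gap is at most $D_J$.

(b) A left gate vanishes when $c_\omega\ge2w_j$, and a right gate vanishes when $c_\omega\le3w_j$. So near any point, $\Gamma_\omega$ vanishes identically for all nodes outside one path from the root to a leaf. Write $\Gamma_j$ and $B_j$ for the terms of this path at level $j$.

Where a gate has non-zero derivatives, we have $[y_j]\ge2c_\omega\ge2w_j$. Its gradient is therefore at most $C/w_j$ and its Hessian is at most $C/w_j^2$. Summing geometric series,
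\[
\norm{\nabla\Gamma_j}\le C2^{-3j/4},\qquad\norm{\nabla^2\Gamma_j}\le C2^{-3j/2}.
\]
Moreover, $\abs{B_j}\le C2^j$, $\norm{\nabla B_j}\le C2^{j/4}$ and $\norm{\nabla^2B_j}\le C$. Hence
\[
\norm{\nabla^2(\Gamma_jB_j)-\Gamma_j\nabla^2B_j}\le C2^{-j/2},
\]
which is summable. For $j\ge1$, the reward $B_j$ depends only on $y_j$. So $\sum_{j\ge1}\Gamma_j\nabla^2B_j$ is block diagonal with norm at most $C$, as is the Hessian of $\sum_j[y_j]$. This proves the first bound. The second is $\norm{\nabla(\Gamma_0B_0)}\le C$.

(c) Suppose that $\norm{\nabla H}<1/2$ at some point. If $\Gamma_\omega=1$ there, then $\Gamma$ vanishes at all other nodes of the same level.

\emph{Internal nodes.} Let $\omega$ be at level $j\ge1$ with $\Gamma_\omega=1$. Then $\nabla_{y_j}H=(1+a/2)\bar y_j-au_\omega$, where
\begin{align*}
a={}&\frac{1}{w_j}\psi'\Big(\frac{c_\omega}{w_j}-1\Big)(D_{j-1}-W_{\omega^-})+\frac1{w_j}\psi'\Big(\frac{c_\omega}{w_j}-3\Big)W_{\omega^+}\\
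&+4\rho_j'(c_\omega)+4\Gamma_{\omega-1}\psi(c_{\omega-1})\beta'(c_\omega).
\end{align*}
All four terms are non-negative. If $a\ge4$, the component along $u_\omega$ is at most $1-a/2\le-1$. If $c_\omega<-6$, then $[y_j]>4$ and $\inner{u_\omega,\bar y_j}<1/2$, so \eqref{eq:ray} gives $\norm{\nabla_{y_j}H}^2\ge11/16$. Both are impossible, and therefore
\begin{equation}\label{eq:internal}
a<4\qquad\text{and}\qquad c_\omega\ge-6 .
\end{equation}
In particular $c_\omega\notin[1,4w_j]$. Either $c_\omega<1$ and $g_\omega^-=1$, or $c_\omega>4w_j$ and $g_\omega^+=1$. Starting at the root and following the open gates, we reach a leaf $\ell$ with $\Gamma_\ell=1$.

\emph{The leaf.} With $\chi=\psi(21-[y_0])$, we have
\[
\nabla_{y_0}H=\mu\bar y_0-2\chi h_\ell-\theta u_\ell
\]
for some $\theta\ge0$ and $\mu\ge1+\theta/2$. If $[y_0]\le20$, then $\chi=1$ and $\mu=1+\theta/2$. The component along $u_\ell/\norm{u_\ell}$ is then at most $1+\theta/2-1.6-0.9\,\theta\le-0.6$, which is impossible. So $[y_0]>20$.

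Suppose that $c_\ell<1$, so that $\inner{u_\ell,\bar y_0}\le0.55$. The vector $2\chi h_\ell+\theta u_\ell$ is a non-negative multiple of a vector within $0.1$ of $u_\ell$. The normalisation of the latter has inner product at most $0.65/0.8$ with $\bar y_0$. By \eqref{eq:ray},
\[
\norm{\nabla_{y_0}H}^2\ge1-\frac1{400}-\Big(\frac{0.65}{0.8}\Big)^2>\frac14 ,
\]
a contradiction. Hence $c_\ell\ge1$.

Finally, suppose that $\ell$ is not the last leaf. The walk went left at the ancestor $\ell+1$, so $-6\le c_{\ell+1}<1$. At this node the last term of $a$ equals $4$, contradicting \eqref{eq:internal}. Thus $\ell$ is the last leaf, and its score is at least $1$.
\end{proof}

For a leaf $\ell$, let $H^\ell$ and $\tilde H^\ell$ be obtained by replacing every score $c_\omega$ with $\omega\ge\ell$ by $-1$. Also put $H^\infty=H$ and $\tilde H^\infty=\tilde H$.

\begin{lem}[Truncation]\label{lem:trunc}
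The functions $H^\ell$ and $\tilde H^\ell$ involve only the keys of nodes $\omega<\ell$. The function $H^\ell$ is affine in the hints and involves only those of leaves $\omega\le\ell$, while $\tilde H^\ell$ involves no hints. If $c_\omega<0$ at some point for all $\omega\ge\ell$, then $H=H^\ell$ and $\tilde H=\tilde H^\ell$ near that point.
\end{lem}
\begin{proof}
Keys enter only through scores, and hints enter affinely. For a leaf $\omega>\ell$, the product $\Gamma_\omega$ contains $g^+_{\omega-1}$, which becomes $0$. Every function of a score that appears in $H$ is constant on $(-\infty,0]$, except for $\beta$. For an internal node $\omega>\ell$, the factor $\beta(c_\omega)$ is multiplied by $\psi(c_{\omega-1})$, and this vanishes near the point because $\omega-1\ge\ell$.
\end{proof}

\subsection{Many Chains at Once}\label{app:sum}
Fix $\epsilon,\Delta>0$ and $M\ge2$, and put $q=\lceil C_2\log M\rceil$. Consider a non-empty family of mutually orthogonal subspaces, called {\it blocks}. Block $b$ has dimension $2k_b$ and is assigned a curvature $L_b$. Put $\Sigma=\sum_bk_bL_b$, and assume that
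\begin{equation}\label{eq:blocks}
k_b\ge q\log_2M,\qquad L_b\Delta\ge16C_1^2\epsilon^2,\qquad\Sigma\Delta\le M\epsilon^2 .
\end{equation}
Give block $b$ the weight $\pi_b=k_bL_b/\Sigma$, and put $\epsilon_b=2\epsilon\sqrt{\pi_b}$. Let $N_b$ be the largest power of two not exceeding $L_b\Delta/(16C_1^2\epsilon^2)$, and let $H_b$ be a chain with $N_b$ leaves and $k=k_b$. By \eqref{eq:blocks}, its $k_b+q\log_2N_b$ variables fit in the block, and there are at most $M$ nodes in total. Writing $x_b$ for the corresponding orthonormal coordinates of $x$, define
\[
F(x)=\sum_b\frac{4C_1\epsilon_b^2}{L_b}\,H_b\Big(\frac{L_b}{2C_1\epsilon_b}x_b\Big).
\]
Define $\tilde F$ in the same way from the $\tilde H_b$. Scores at $x$ are evaluated at the rescaled variables.

Call $x$ {\it unfinished} if the blocks whose last leaf has a negative score have total weight at least $1/2$. Note that $\nabla_{x_b}F=2\epsilon_b\nabla H_b$. For regular data, Lemma \ref{lem:geom} shows that the Hessian of $F$ has norm at most $L_b$ on block $b$, and that
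\begin{equation}\label{eq:F}
F(0)-\inf F\le\Delta,\qquad\norm{\nabla F-\nabla\tilde F}\le4C_1\epsilon,\qquad\norm{\nabla F(x)}>\epsilon\ \text{ for unfinished }x .
\end{equation}

We now choose the data at random, with all choices independent. Internal keys are uniform on the unit sphere. Fix $\tau>0$. For a leaf $\omega$ of block $b$, take $U_\omega,Z_\omega^1,Z_\omega^2,\ldots\sim N(0,I_{k_b})$ and put
\[
u_\omega=\frac{U_\omega}{\sqrt{k_b}},\qquad h_\omega^i=\frac{U_\omega+\tau Z_\omega^i}{\sqrt{k_b}} .
\]
Let $F^i$ be the function with hints $h^i$, and let $F^0$ be the function whose hints equal its keys. All of them have the same $\tilde F$. For large $C_2$, the data of $F^0$ are regular with probability at least $0.95$. The same holds for $F^1$ when $\tau=1/20$.

\begin{prop}\label{prop:info}
Suppose that a randomised algorithm makes at most $\tau^2\Sigma\Delta/(2048\,C_1^2\epsilon^2)$ probes of the functions $F^1,F^2,\dots$. It may also evaluate $\nabla\tilde F$, and it makes at most $M$ calls in all. Then, with probability at least $0.95$, all its query points and its output are unfinished.
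\end{prop}
\begin{proof}
Fix the random seed, and regard the output as one more query point. Relabelling the functions in order of first use, we may assume that only indices $i\le M$ occur. Let $U$ and $Z^i$ be the concatenations over the leaves of all blocks, and put $X^i=Z^i+U/\tau$. Let $P_\omega$ be the projector onto the coordinates of leaf $\omega$.

\paragraph{Step 1: An Idealised Run.}
We maintain subspaces $S_i$, initially zero, which record the measurements of $X^i$. With $\Pi_{S_i}$ denoting their projectors, define the {\it load} of a leaf by
\[
\operatorname{load}(\omega)=\sum_i\tr(P_\omega\Pi_{S_i}).
\]
The {\it frontier} $\ell_b$ of block $b$ is its first leaf with load at most $\tau^2k_b/16$, or $\infty$ if there is none. Nodes $\omega\ge\ell_b$ are called {\it hidden}.

We answer each call with $H_b$ and $\tilde H_b$ replaced by their truncations at $\ell_b$. By Lemma \ref{lem:trunc}, a probe of $F^i$ then returns two affine functions of $X^i$. Their coefficients are determined by the query, the frontiers and the keys that are not hidden. We add their two linear parts to $S_i$ and update the frontiers. An evaluation of $\nabla\tilde F$ changes nothing.

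Loads never decrease, so frontiers only advance. Leaves beyond a frontier have load zero, again by Lemma \ref{lem:trunc}. Thus every hidden leaf of block $b$ has load at most $\tau^2k_b/16$.

\paragraph{Step 2: Half of the Weight Survives.}
The loads sum to $\sum_i\dim S_i$, which is at most twice the number of probes. If $\ell_b=\infty$, then the loads in block $b$ sum to more than
\[
\frac{N_b\tau^2k_b}{16}\ge\pi_b\,\frac{\tau^2\Sigma\Delta}{512\,C_1^2\epsilon^2}.
\]
So the blocks with $\ell_b=\infty$ have total weight at most $1/2$ throughout the run. In all other blocks the last leaf is hidden.

\paragraph{Step 3: Hidden Nodes Have Negative Scores.}
Fix a node $\omega$ and a time $t$. We bound the probability that $\omega$ is hidden at the $t$-th query and has $c_\omega\ge0$ there. If $\omega$ is internal, the run does not depend on $u_\omega$ while $\omega$ is hidden. The probability is then at most $e^{-q/8}$.

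Let $\omega$ be a leaf of block $b$, and condition on all other keys. While $\omega$ is hidden, the run is determined by adaptive linear measurements of the standard Gaussian vector $G=(U_\omega,Z^1,Z^2,\dots)$. Stop the run when $\omega$ ceases to be hidden, or just before the $t$-th query is answered.

Suppose that $\omega$ is still hidden. Take an orthonormal basis of each $S_i$, and let $R$ be the matrix whose columns are $P_\omega a/\tau$, for all these basis vectors $a$. The vector that measures $\inner{a,X^i}$, up to a known constant, has component $P_\omega a/\tau$ on $U_\omega$ and component $a$ on $Z^i$. These measurement vectors have Gram matrix $I+R^\top R$. Let $\Pi$ project onto their span, and let $P$ project onto the coordinates of $U_\omega$. Then
\[
\tr(P\Pi)=\tr\big(R(I+R^\top R)^{-1}R^\top\big)\le\tr(R^\top R)=\frac{\operatorname{load}(\omega)}{\tau^2}\le\frac{k_b}{16}.
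\]
Make one further measurement, of $\inner{U_\omega,y_0}$, where $y_0$ is the leaf variable of the $t$-th query in this block. The enlarged projector $\Pi'$ satisfies $\tr(P\Pi')\le k_b/16+1$. If $c_\omega\ge0$, then $y_0\ne0$ and
\[
\norm{P\Pi'G}\ge\frac{\inner{U_\omega,y_0}}{\norm{y_0}}\ge\frac{\sqrt{k_b}}2 .
\]
Orthonormalise the measurements in order, pad with zero vectors, and apply Lemma \ref{lem:gauss}. By Markov's inequality, the probability is at most $e^{1/2-k_b/32}\le2e^{-q/32}$.

\paragraph{Step 4: Concluding the Proof.}
For large $C_2$, we have $2M(M+1)e^{-q/32}\le0.05$. So with probability at least $0.95$, every hidden node has a negative score at every query of the idealised run. On this event, Lemma \ref{lem:trunc} shows inductively that the idealised run is the true run. By Step 2, all its query points are unfinished.
\end{proof}

\subsection{Masking the Guidance Vector}\label{app:mask}
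\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that both inequalities fail for some $r$, with a sufficiently small constant $c$. In particular $\Lambda_r^\ast>0$ and $Q+rK\le M$.

\paragraph{Step 1: Choosing the Blocks.}
Fix an orthonormal eigenbasis of $\LL$. Consider the powers of two $d$ with $k_0/2\le d\le n$ and $\lambda_d\ge C_0\epsilon^2/\Delta$. Split the eigenvectors with indices in $(d/2,d]$ into two equal groups. Each group spans a block, with $k_b=d/8$ and $L_b=\lambda_d$. Let $\mathcal B_1$ consist of the first groups with $d\le r$, and let $\mathcal B_2$ consist of all second groups.

Every index counted in $\Lambda_r^\ast$ lies in $[d,2d)$ for one of these $d\le r$, and the eigenvalues in that range sum to at most $d\lambda_d$. The same applies to $\Lambda_n^\ast$. Hence the two families satisfy
\[
\Lambda_r^\ast/8\le\Sigma_1\le\Lambda_n,\qquad\Lambda_n^\ast/8\le\Sigma_2\le\Lambda_n .
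\]
Functions built on these blocks from regular data have Hessians between $-\LL$ and $\LL$, and so are $\LL$-smooth. For large $C_0$, condition \eqref{eq:blocks} holds for every choice of parameters below. We always take $\tau=1/20$.

\paragraph{Step 2: The Case $\gamma>1/2$.}
Let $f$ be the function $F^1$ on $\mathcal B_1$ with parameters $(\epsilon,\Delta)$. A refresh returns the normalised gradient; here and below, the normalisation of $0$ is a fixed unit vector. Since $f$ depends on at most $r$ known coordinates, the algorithm can be simulated with $Q+rK$ probes. By Proposition \ref{prop:info} and \eqref{eq:F}, with probability at least $0.9$ the instance is valid and the algorithm fails. Averaging gives a fixed valid instance on which it fails with probability at least $0.9$, a contradiction.

\paragraph{Step 3: The Case $\gamma\le1/2$.}
Put $\eta=4C_1\epsilon$ and $\delta=\eta\sqrt{18\gamma}$. Let $f_1$ be the function $F^1$ on $\mathcal B_1$ with parameters $(\delta,\Delta/2)$. Independently, let $f_2$ be the function $F^1$ on $\mathcal B_2$ with parameters $(\epsilon,\Delta/2)$, and let $\tilde f_2$ be the associated $\tilde F$. Put $f=f_1+f_2$ and
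\[
z(x)=\begin{cases}\nabla f_1(x)+\nabla\tilde f_2(x)&\text{if }\norm{\nabla\tilde f_2(x)}\ge2\eta,\\ \nabla f_1(x)&\text{otherwise.}\end{cases}
\]
A refresh returns the normalisation of $z(x)$ if $\norm{\nabla f_1(x)}>\delta$, and that of $\nabla f(x)$ otherwise.

For regular data, this oracle always satisfies \eqref{eq:align}. It suffices to check points with $\norm{\nabla f_1}>\delta$. In the first case of the definition of $z$, we have $\norm{\nabla f-z}\le\eta\le\norm z/2$, so the alignment is at least $3/4$. In the second case $\norm{\nabla f_2}\le3\eta$, so the alignment is at least
\[
\frac{\delta^2}{\delta^2+9\eta^2}=\frac{2\gamma}{2\gamma+1}\ge\gamma .
\]

Consider a modified run, with the same limits $K$ and $Q$, in which every refresh returns the normalisation of $z(x)$. Given the data of $f_2$, it can be simulated with $Q+rK$ probes of $f_1$. Given the data of $f_1$, it can be simulated with $Q$ probes of $f_2$ and $K$ evaluations of $\nabla\tilde f_2$. Since $\delta^2=288C_1^2\gamma\epsilon^2$ and $c$ is small, Proposition \ref{prop:info} applies to both simulations.

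So, with probability at least $0.8$, both sets of data are regular, and every query point and the output satisfy $\norm{\nabla f_1}>\delta$ and $\norm{\nabla f_2}>\epsilon$. The first inequality shows that the modified run is the true run. The second shows that the algorithm fails. Averaging again gives a contradiction.
\end{proof}

\section{Proof for the Ky Fan Law (Theorem \ref{thm:main})}
\paragraph{Upper Bound.}
Apply Theorem \ref{thm:upper} with $m=\nu$ and $\Lambda=\Lambda_\nu$. Let $K$ be the least multiple of $\nu$ that is at least $2000\Lambda_\nu\Delta/(\gamma\nu\epsilon^2)$. Abort if more than $10\nu K$ random steps are required, which has probability at most $1/10$. The failure probability is at most $2/5$, and so
\begin{equation}\label{eq:uppercost}
\mathcal C\le12\nu K\le C\left(\frac{\Lambda_\nu\Delta}{\gamma\epsilon^2}+\nu^2\right).
\end{equation}
Under \eqref{eq:cond}, the first term dominates.

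For SSD, use \eqref{eq:ssd} with the identity in place of $\Pi_k$, with $\alpha=1/(3\Lambda_n)$ and $\varsigma=0$. A uniformly chosen point among the first $Q+1$ iterates has $\EE\norm{\nabla f}^2\le6\Lambda_n\Delta/(Q+1)$. By Markov's inequality, $\mathcal C\le12\Lambda_n\Delta/\epsilon^2$.

\paragraph{Lower Bound.}
For $r\in\{\nu,n\}$, condition \eqref{eq:cond} gives
\begin{equation}\label{eq:star}
\Lambda_r^\ast\ge\Lambda_r-\Lambda_{k_0}-\min\{r,s\}\frac{C_0\epsilon^2}\Delta\ge\frac{\Lambda_r}4 .
\end{equation}
Apply Theorem \ref{thm:lower} with $r=\nu$, $Q=\mathcal C$ and $K=\lfloor\mathcal C/\nu\rfloor$. \qed

\section{Proof for Minibatch Variant (Theorem \ref{thm:noise})}
\paragraph{Upper Bound.}
Run the method behind \eqref{eq:uppercost} with $\gamma=1/2$. In every call, average over a fresh batch of $1+\lfloor600\sigma^2/\epsilon^2\rfloor$ samples, so that $\varsigma^2\le\epsilon^2/600$. A refresh returns the normalisation $v$ of the batch gradient $\nabla f+\zeta$. The distance from $\nabla f$ to the line $\RR v$ is at most $\norm\zeta$, so
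\[
\inner{v,\nabla f}^2\ge\norm{\nabla f}^2-\norm\zeta^2 .
\]
By Markov's inequality, \eqref{eq:align} holds with probability at least $1/2$ wherever $\norm{\nabla f}>\epsilon$. The last term of \eqref{eq:noisy} adds at most $1/10$ to the failure probability, which is therefore at most $1/2$. The cost is the bound in \eqref{eq:uppercost} times the batch size.

\paragraph{Lower Bound.}
The hypotheses give \eqref{eq:star} for $r=\nu$. Noise-free instances and Theorem \ref{thm:lower} with $\gamma=1$ give the bound $c\Lambda_\nu\Delta/\epsilon^2$, because the present $k_0$ is at least the one used there.

Now let $\sigma>0$. Use the family $\mathcal B_1$ of Appendix \ref{app:mask} with $r=\nu$, the present $M$ and $k_0$, and parameters $(\epsilon,\Delta)$. Take $f=F^0$, with samples $F^1,F^2,\dots$. Given the keys, the samples are independent and identically distributed. They are unbiased, because $F$ is affine in the hints.

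Near any point, at most one leaf $\omega$ in each block has a factor $\Gamma_\omega$ that is not identically zero, and this leaf does not depend on the hints. The component of $\nabla F^i-\nabla F^0$ in that block has norm at most $C\epsilon_b\tau\norm{Z_\omega^i}/\sqrt{k_b}$. The variance is therefore at most $C\tau^2\epsilon^2$, which is at most $\sigma^2$ for $\tau=c\sigma/\epsilon$.

A sample gradient can be simulated with $\nu$ probes, so an algorithm can be simulated with as many probes as its cost. Suppose that this cost is at most $\tau^2\Sigma_1\Delta/(2048\,C_1^2\epsilon^2)$, a number that is at most $M$. By Proposition \ref{prop:info} and \eqref{eq:F}, the algorithm fails with probability at least $0.9$ on some valid instance. Since $\Sigma_1\ge\Lambda_\nu/32$, a successful algorithm costs at least $c\Lambda_\nu\Delta\sigma^2/\epsilon^4$. Taking the larger of the two bounds completes the proof. \qed

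\end{document}
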